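# Gadgets from Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *XOR gadget* (respectively, *EQ gadget*) for a 0-1 linear program is an integral valid inequality whose tight solutions exist and give two specified variables different (respectively, equal) values. Letchford and Vu stated a theorem that produces seven such gadgets from an integral linear function, each under a condition on four constrained maxima of that function. We give a short proof of all seven cases, assuming only that the two variables take each of their four pairs of values in some feasible solution. Up to scaling, the seven gadgets are instances of a single lifted inequality, which is valid by construction and whose tight solutions are found by comparing two numbers.

**Keywords:** cutting planes; gadgets; lifting; 0-1 linear programming

## 1 Introduction

Strong cutting planes for 0-1 linear programs are often assembled from simpler valid inequalities. If several integral inequalities cannot all be tight at one feasible solution, then their sum remains valid when its right-hand side is lowered by one. Letchford and Vu [4] turned this observation into a general method. Their building blocks, called *gadgets*, are inequalities that force a logical relation whenever they are tight.

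This note concerns Theorem 1 of [4], which is their general procedure for constructing gadgets. The theorem lists seven inequalities. The proof in [4] treats the first by means of four cases and a parity argument, and omits the other six as similar. Completing it in that style takes twenty-eight case checks. We know of no other proof.

We replace these checks with one argument. Add a term $\lambda x_i$ to the given linear function, and maximise the result separately over the solutions with $x_j=0$ and over those with $x_j=1$. Each of the two problems has a threshold for $\lambda$ at which the optimal value of $x_i$ changes from 0 to 1. When $\lambda$ lies strictly between the thresholds, the two problems choose different values of $x_i$. The inequality that records the two maxima therefore ties $x_i$ to $x_j$. The seven inequalities come from particular choices of $\lambda$.

The only feasibility assumption needed is that $(x_i,x_j)$ takes all four possible values. This is weaker than the hypothesis printed in [4], a point to which we return in Subsection 3.4.

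Section 2 describes the earlier work. Section 3 contains the proof, which uses no outside result. Section 4 illustrates it on two combinatorial problems, and Section 5 concludes.

As for notation, $S\subseteq\{0,1\}^n$ is a set of feasible solutions, and $i$ and $j$ are distinct indices. An inequality is *valid* if every point of $S$ satisfies it. A *root* of a valid inequality is a point of $S$ at which it holds with equality.

## 2 Literature Review

Two lines of work are relevant. Subsection 2.1 deals with gadgets, and Subsection 2.2 with lifting.

### 2.1 Gadgets and odd cycles

Caprara and Fischetti [1] showed that $\{0,\frac12\}$-cuts can be separated in polynomial time when each row of the constraint matrix has two odd coefficients. Their method searches for a minimum-weight odd cycle in a graph whose nodes are the variables.

Letchford and Vu [4] replaced this condition on the coefficients with a condition on the roots. Each XOR or EQ gadget becomes an edge, and a cycle with an odd number of XOR edges gives a cut. For any polynomial-size list of gadgets, these cuts can be separated in polynomial time. Theorem 1 of [4] is the means of supplying such a list. The notion of gadget, the quantities $\beta^{st}$ and $\Delta$, and the seven inequalities below are all due to them.

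### 2.2 Lifting and tilting

*Lifting* extends an inequality that is valid when $x_j=0$ to one that is valid for all of $S$. The best coefficient for $x_j$ is found by a maximisation with $x_j=1$. The technique goes back to Padberg [5] and Wolsey [7], and Zemel [8] studied the lifting of several variables at once. The related operation of *tilting*, which rotates a valid inequality, is treated in [2, 3].

Inequality (3) below is exactly this classical lifting step. The way in which the optimal $x_i$ moves with $x_j$ is an elementary case of the monotonicity of optimal solutions studied by Topkis [6]. Neither idea is new. Our contribution is to observe that together they yield the whole theorem.

## 3 Gadgets from Lifting

We set up the definitions in Subsection 3.1. Subsection 3.2 gives the argument, and Subsection 3.3 reads off the seven gadgets. Subsection 3.4 contains remarks that are not needed for the proof.

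### 3.1 Gadgets and thresholds

**Definition 1** ([4]) *Consider a valid inequality that has integral coefficients, an integral right-hand side and at least one root. It is an "XOR gadget" for $\{i,j\}$ if all of its roots satisfy $x_i+x_j=1$. It is an "EQ gadget" for $\{i,j\}$ if all of its roots satisfy $x_i=x_j$.*

For the rest of this section, we fix $\alpha\in\mathbb Z^n$ and make the following assumption.

**(A)** *For all $s,t\in\{0,1\}$, some $x\in S$ has $x_i=s$ and $x_j=t$.*

We can then define the integers
$$
\beta^{st}=\max\{\alpha^Tx:\ x\in S,\ x_i=s,\ x_j=t\},\qquad
\Delta=\beta^{10}+\beta^{01}-\beta^{00}-\beta^{11},
$$
and the two *thresholds*
$$
\lambda_0=\beta^{00}-\beta^{10},\qquad \lambda_1=\beta^{01}-\beta^{11}.
$$
Note that $\lambda_1-\lambda_0=\Delta$.

### 3.2 One lifted inequality

**Lemma 1** *Assume (A), and let $\lambda$ be real. If $\lambda_0<\lambda<\lambda_1$, then*
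$$
\alpha^Tx+\lambda x_i+(\beta^{10}-\beta^{01}+\lambda)\,x_j\le\beta^{10}+\lambda \tag{1}
$$
*is valid and has roots, all of which satisfy $x_i+x_j=1$. If $\lambda_1<\lambda<\lambda_0$, then*
$$
\alpha^Tx+\lambda x_i+(\beta^{00}-\beta^{11}-\lambda)\,x_j\le\beta^{00} \tag{2}
$$
*is valid and has roots, all of which satisfy $x_i=x_j$.*

**Proof.** For $t\in\{0,1\}$, let
$$
M_t=\max\{\alpha^Tx+\lambda x_i:\ x\in S,\ x_j=t\}=\max\{\beta^{0t},\ \beta^{1t}+\lambda\}.
$$
By the definition of $M_t$, the inequality
$$
\alpha^Tx+\lambda x_i\le M_0(1-x_j)+M_1x_j \tag{3}
$$
is valid, and its roots are precisely the maximisers in these two problems. Comparing $\beta^{0t}$ with $\beta^{1t}+\lambda$, we see that a root with $x_j=t$ has $x_i=0$ if $\lambda<\lambda_t$, and has $x_i=1$ if $\lambda>\lambda_t$.

So, if $\lambda_0<\lambda<\lambda_1$, the roots have $x_i=1-x_j$, and (3) is (1) because $(M_0,M_1)=(\beta^{10}+\lambda,\ \beta^{01})$. If $\lambda_1<\lambda<\lambda_0$, the roots have $x_i=x_j$, and (3) is (2) because $(M_0,M_1)=(\beta^{00},\ \beta^{11}+\lambda)$. $\square$

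### 3.3 The seven gadgets

It remains to choose $\lambda$. We take the first or last integer strictly between the thresholds. If there is no such integer, we take the midpoint and double the inequality.

**Theorem 1** (Letchford and Vu [4]) *Let $S\subseteq\{0,1\}^n$ and $\alpha\in\mathbb Z^n$, and assume (A). Under the condition shown beside it, each of the following is an XOR gadget for $\{i,j\}$:*
$$
2\alpha^Tx+(2\beta^{00}-2\beta^{10}+1)x_i+(2\beta^{00}-2\beta^{01}+1)x_j\le2\beta^{00}+1\qquad(\Delta=1) \tag{4}
$$
$$
\alpha^Tx+(\beta^{00}-\beta^{10}+1)x_i+(\beta^{00}-\beta^{01}+1)x_j\le\beta^{00}+1\qquad(\Delta\ge2) \tag{5}
$$
$$
\alpha^Tx+(\beta^{01}-\beta^{11}-1)x_i+(\beta^{10}-\beta^{11}-1)x_j\le\beta^{00}+\Delta-1\qquad(\Delta\ge3). \tag{6}
$$
*Likewise, each of the following is an EQ gadget for $\{i,j\}$:*
$$
2\alpha^Tx+(2\beta^{00}-2\beta^{10}-1)x_i+(2\beta^{00}-2\beta^{01}-1)x_j\le2\beta^{00}\qquad(\Delta=-1) \tag{7}
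$$
$$
\alpha^Tx+(\beta^{00}-\beta^{10}-1)x_i+(\beta^{00}-\beta^{01}-1)x_j\le\beta^{00}\qquad(\Delta=-2) \tag{8}
$$
$$
\alpha^Tx+(\beta^{00}-\beta^{10}-1)x_i+(\beta^{10}-\beta^{11}+1)x_j\le\beta^{00}\qquad(\Delta\le-3) \tag{9}
$$
$$
\alpha^Tx+(\beta^{01}-\beta^{11}+1)x_i+(\beta^{00}-\beta^{01}-1)x_j\le\beta^{00}\qquad(\Delta\le-3). \tag{10}
$$

**Proof.** All seven inequalities are integral, and they arise by substitution as follows.

| Inequality | Obtained from | Value of $\lambda$ |
|---|---|---|
| (4) | twice (1) | $\lambda_0+\frac12$ |
| (5) | (1) | $\lambda_0+1$ |
| (6) | (1) | $\lambda_1-1$ |
| (7) | twice (2) | $\lambda_0-\frac12=\lambda_1+\frac12$ |
| (8) | (2) | $\lambda_0-1=\lambda_1+1$ |
| (9) | (2) | $\lambda_0-1$ |
| (10) | (2) | $\lambda_1+1$ |

Since $\lambda_1-\lambda_0=\Delta$, we have $\lambda_0<\lambda<\lambda_1$ in the first three rows and $\lambda_1<\lambda<\lambda_0$ in the last four. Lemma 1 therefore applies. $\square$

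### 3.4 Additional remarks

We close the section with three comments.

1. The theorem in [4] starts from an integral valid inequality $\alpha^Tx\le\beta$. In the accepted manuscript, it requires each of the four values of $(x_i,x_j)$ to occur at a *root* of that inequality. This implies (A), so Theorem 1 contains the statement as printed. Read literally, however, the requirement makes every $\beta^{st}$ equal to $\beta$. Then $\Delta=0$ and none of the seven cases arises. Assumption (A), which is just what is needed for the $\beta^{st}$ to exist, is presumably what was meant.

2. Lemma 1 has a converse. Suppose that $\alpha^Tx+\lambda x_i+\mu x_j\le\gamma$ is valid, and has a root with $x_j=0$ and a root with $x_j=1$. Then $\gamma=M_0$ and $\gamma-\mu=M_1$, so the inequality is (3). If $\lambda=\lambda_t$, both values of $x_i$ occur among the roots with $x_j=t$. If $\lambda$ lies above both thresholds, or below both, then $x_i$ is constant on the roots. In neither case do all roots satisfy $x_i+x_j=1$, nor do they all satisfy $x_i=x_j$. Thus, among inequalities of this kind, only those in Lemma 1 force one of the two relations.

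3. This explains the list in Theorem 1. Consider gadgets of the kind in Remark 2, for which $\lambda$ must be an integer strictly between the thresholds. When $|\Delta|\le1$ there are none, which accounts for the doubling in (4) and (7). When $|\Delta|\ge2$ there are exactly $|\Delta|-1$, and the theorem lists those with the smallest and largest $\lambda$. Since (1) and (2) are affine in $\lambda$, the others are convex combinations of the listed ones.

## 4 Application to Specific Problems

Several gadgets from [4] can be recovered directly from the thresholds. We give examples for two problems.

### 4.1 The stable set problem

Here $S$ consists of the incidence vectors of the stable sets of a graph.

**Example 1** Let $i$ and $j$ be non-adjacent nodes, and let $W$ be a non-empty set of common neighbours. Write $a$ for the size of a largest stable set contained in $W$, and take $\alpha^Tx=\sum_{k\in W}x_k$. Assumption (A) holds, with $\beta^{00}=a$ and $\beta^{10}=\beta^{01}=\beta^{11}=0$. So $\lambda_0=a$ and $\lambda_1=0$, and (2) reads
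$$
\sum_{k\in W}x_k+\lambda x_i+(a-\lambda)x_j\le a\qquad(0<\lambda<a).
$$
The two EQ gadgets in Proposition 6 of [4] are special cases. For the first, let $W$ be a clique, set $\lambda=\frac12$ and double. For the second, let $W$ induce an odd antihole and set $\lambda=1$. $\square$

### 4.2 The clique partitioning problem

Here $S$ encodes the partitions of a node set, with $x_{uv}=1$ when $u$ and $v$ belong to the same part.

**Example 2** Fix distinct nodes $u$, $v$ and $w$, and let $x_{uw}$ and $x_{vw}$ play the roles of $x_i$ and $x_j$. Assumption (A) holds.

For $\alpha^Tx=-x_{uv}$, we have $\beta^{11}=-1$ and the other three maxima are 0. Hence $\lambda_0=0$ and $\lambda_1=1$. Setting $\lambda=\frac12$ in (1) and doubling gives the XOR gadget $x_{uw}+x_{vw}-2x_{uv}\le1$.

For $\alpha^Tx=x_{uv}$, we have $\beta^{00}=\beta^{11}=1$ and $\beta^{10}=\beta^{01}=0$. Hence $\lambda_0=1$ and $\lambda_1=-1$. Setting $\lambda=0$ in (2) gives the EQ gadget $x_{uv}\le1$.

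These are Lemmas 5 and 6 of [4]. $\square$

## 5 Conclusions

When two binary variables can take all four pairs of values, the gadget theorem of Letchford and Vu reduces to one lifting step. The quantity $\Delta$ is the signed gap between two thresholds, and its sign decides whether the resulting gadgets are of XOR or EQ type.

One question for further work concerns the proposal in [4] to generate gadgets during separation. By Remark 3, the coefficients of $x_i$ and $x_j$ are easy to choose once $\alpha$ and the four maxima are known. It would be useful to know for which problems a good $\alpha$ can be found efficiently.
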